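# Maintaining a Random Spanning Forest in Sublinear Update Time: An Electrical Flow Based Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random spanning forests form a compact index for personalized PageRank (PPR), but a stored forest loses its distribution as soon as the graph changes. We show that it can be repaired in sublinear time.

Consider a connected undirected graph with at most $m$ edges and weights in $[1,U]$. It undergoes edge insertions, deletions and weight changes that are fixed in advance and keep it connected. After $\tilde O(m^{1.18})$ preprocessing, we explicitly maintain a spanning tree in expected amortized time $\tilde O(m^{1-1/750})$ per update. At every moment, the tree is within total variation distance $m^{-K}$ of the weighted spanning tree distribution, for any constant $K$. Here $\tilde O$ hides powers of $\log(mU)$. To our knowledge, this is the first update time below the size of the tree on general sparse graphs.

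The result extends to PPR forests with only polylogarithmic dependence on $1/\alpha$, where $\alpha$ is the decay factor. A main ingredient is a universal bound for loop-erased random walks: on every unweighted graph, the expected length between two nodes at effective resistance $R$ is at most $31\,m^{2/3}R^{1/3}$.

**KEYWORDS.** Personalized PageRank; Random Spanning Tree; Dynamic Graph

## 1 INTRODUCTION

The Personalized PageRank value $\pi(s,t)$ is the chance that a walk from $s$, halted with probability $\alpha$ before each step, halts at $t$. Liao, Li, Dai and Wang [17] showed that it is also the chance that $s$ is rooted in $t$ in a suitably weighted random spanning forest. They proposed to store such forests as an index, with the aim of making the cost insensitive to $\alpha$.

However, graphs evolve, and an index must follow them. Does one changed edge force us to pay for a whole new forest? As $\alpha\to0$, the forest becomes a random spanning tree. An answer that is insensitive to $\alpha$ must therefore maintain a random spanning tree of a dynamic graph.

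Existing methods fall into two groups. The first redraws the sample. This takes $\tilde O(m)$ time [2], or $\tilde O(n)$ time on a preprocessed graph with $n$ nodes [3], and it cannot take less than $\Omega(n)$. The second stores random walks and repairs those that meet the change [4], at a cost polynomial in $1/\alpha$. The tree distributions before and after an update can be coupled so that they differ by one edge exchange [9], but that proof gives no fast way to find the exchange.

Our approach is to run a short Markov process from the stored tree. If the updated edge is $uv$, the process alternately cuts an edge of the $u$–$v$ path and rejoins the two sides. It stops long before the whole tree mixes. We prove that the one statistic that matters, the fraction of time during which $u$ and $v$ are separated, has already concentrated by then. One acceptance test converts the old distribution into the new one. The contributions are as follows.

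**New theoretical results.** We bound the length of the loop-erased walk on every weighted undirected graph (Theorem 3.2). We also lift the electrical flow to a flow between trees and forests, which yields concentration without mixing (Theorem 4.2).

**New algorithms.** Under updates fixed in advance, we maintain a random spanning tree of a connected undirected graph, with inverse-polynomial error, in expected amortized time $\tilde O(m^{1-1/750})$ (Theorem 6.3). This gives a dynamic PPR forest index whose cost is polylogarithmic in $1/\alpha$ (Corollary 6.4). The results are theoretical. The exponent is not optimized, and the algorithm beats the $\Omega(n)$ cost of redrawing only on sparse graphs, such as those with $m\le n^{1+1/750}$ and polynomially bounded weights.

## 2 PRELIMINARIES

Let $G=(V,E,w)$ be undirected, with weights in $[1,U]$ and weighted degrees $d_a$. The *spanning tree distribution* gives a tree $T$ probability proportional to $\prod_{g\in T}w_g$. The *weight classes* are $E_j=\{g:2^j\le w_g<2^{j+1}\}$. Standard facts on electrical networks can be found in [18].

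**Definition 2.1 (Dynamic tree sampling).** An update sets the weight of one pair of nodes to a value in $\{0\}\cup[1,U]$. The update sequence is fixed in advance and revealed online. The graph always stays connected and has at most $m$ edges. After each update, the algorithm lists the changes to its tree. It has *error* $\Delta$ if, at each time, its tree is within total variation (TV) distance $\Delta$ of the current spanning tree distribution.

Trees at different times may be dependent. Arithmetic on reals and draws of uniform, exponential and binomial variables have unit cost. A quantity is *negligible* if it can be made at most $(mU)^{-K'}$, for any constant $K'$, by increasing the factors hidden in $\tilde O$. We write *w.h.p.* for "except with negligible probability". We use three known tools.

**Fact 2.2 [2].** A spanning tree can be sampled with negligible TV error in $\tilde O(m)$ time.

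For a spanning forest $F$ with two components, let $\partial F$ be the set of edges between them, and let $\partial_j(F)=|\partial F\cap E_j|$.

**Fact 2.3 [1, 13, 23].** For $k\le m$, a spanning forest with at most two components can be stored, after $\tilde O(m)$ preprocessing, so that:

1. Testing connectivity, and counting or selecting the $E_j$-edges of a forest path, take $\tilde O(1)$ time.
2. Inserting or deleting an edge of the forest or of the graph takes $\tilde O(k)$ time.
3. In $\tilde O(k)$ time we obtain $D_j(F)\in[\partial_j(F),2\partial_j(F)]$, together with the list $\partial F\cap E_j$ if $D_j(F)\le k$.

The answers in item 3 depend only on $F$ and on random labels of the edges. For each fixed $F$, they are correct w.h.p.

Item 1 uses link-cut trees. For item 3, list the half-edges of each component in Euler tour order, giving the two halves of an edge opposite signs. The signed sum over a component is supported exactly on $\partial F$. Split the lists into blocks of size $\Theta(k)$, and keep linear sketches for norm estimation and $k$-sparse recovery in a balanced tree over the blocks. This tree has $O(m/k)$ nodes, each of size $\tilde O(k)$.

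**Fact 2.4 [5, 21].** In $\tilde O(1)$ amortized time per update, one can w.h.p. maintain a partition of the edges of an unweighted multigraph into pieces of conductance $1/\tilde O(1)$. The pieces have $\tilde O(n')$ nodes in total, where $n'$ is the number of nodes of the multigraph.

## 3 PATH AND CUT THEOREMS

### 3.1 A flow between trees and forests

Fix an updated pair $e=uv$ and let $G^\circ=G-e$. If $G^\circ$ is disconnected, then $e$ is a bridge and the update does not change the distribution. We therefore assume that $G^\circ$ is connected.

In $G^\circ$, let $R$ be the effective resistance between $u$ and $v$. Let $i$ be the unit current from $u$ to $v$, and let $\varphi$ be its potential, with $\varphi(v)=0$. Then $0\le\varphi\le\varphi(u)=R$ and $|i_g|\le1$. The *energy shares* $\eta_g=i_g^2/(w_gR)$ sum to 1.

Let $\mathcal T$ be the set of spanning trees of $G^\circ$. Let $\mathcal F$ be the set of its two-component spanning forests that separate $u$ from $v$. Let $\mu$ and $\nu$ be the distributions on these sets proportional to the product of edge weights. By Kirchhoff's formula, the total weight of $\mathcal F$ is $R$ times that of $\mathcal T$. Identify $F\in\mathcal F$ with the tree $F+e$. When $e$ has weight $x\ge0$, the spanning tree distribution is
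$$\mu_x=\frac{\mu+xR\,\nu}{1+xR}.$$

Write $\gamma(T)$ for the $u$–$v$ path of $T$. A *move* is a triple $(T,F,g)$ with $g\in\gamma(T)$ and $F=T-g$. Equivalently, $g\in\partial F$ and $T=F+g$. In a move, $g$ is oriented from the side of $u$ to the side of $v$, and
$$\mu(T)=w_gR\,\nu(F).\tag{1}$$

**Lemma 3.1.** For every function $h$ on $\mathcal T\cup\mathcal F$,
$$E_\nu h-E_\mu h=\sum_{\text{moves}}\nu(F)\,i_g\,\big(h(F)-h(T)\big).$$

*Proof.* The net current across $\partial F$ is 1, so the coefficient of $h(F)$ is $\nu(F)$. By (1), the coefficient of $-h(T)$ is $\mu(T)R^{-1}\sum_{g\in\gamma(T)}i_g/w_g$. This equals $\mu(T)$, because the potential drops along the path sum to $R$. ∎

### 3.2 The length of the loop-erased walk

Under $\mu$, the path $\gamma$ is distributed as the loop erasure of a random walk from $u$ stopped at $v$ [28].

**Theorem 3.2.** If every edge of a set $S$ has weight at most $W$, then
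$$E_\mu|\gamma\cap S|\le31\,|S|^{2/3}(WR)^{1/3}.$$

*Proof.* For a node set $B$, let $h_B(b)$ be the probability that a walk from $b$ hits $v$ before $B$. For a simple path $P$ from $u$ to $a$ that avoids $v$, let $d_aQ(P)$ be the expected number of times at which the current loop erasure of the stopped walk equals $P$. The expected number of visits to $a$ is $d_a\varphi(a)$, so
$$\sum_{P\text{ ending at }a}Q(P)=\varphi(a).$$

Let $g=(a,b)$. The path $\gamma$ begins with $P,g$ exactly when, at some time, the loop erasure is $P$, the next step is $g$, and the walk then reaches $v$ before $P$. Such a time is unique, since it is the last visit to $a$. Hence
$$\Pr(\gamma\text{ begins with }P,g)=Q(P)\,J,\qquad J=w_gh_P(b).$$

Fix $t=2^{-l}R$ with $l\ge1$, and put $J_0=(W/(t^2|S|))^{1/3}$. We count the steps $g=(a,b)\in S$ of $\gamma$ with $t<\varphi(a)\le2t$. There are three cases.

*Case 1: $\varphi(b)\le t/2$.* Such a step has probability at most $w_g\varphi(a)\le\min(2i_g,\,2tW)$. These edges leave the set $\{\varphi>t/2\}$. All edges leaving that set carry positive current, with total 1. The expected count is thus at most $\min(2,\,2tW|S|)\le2|S|^{2/3}(tW)^{1/3}$.

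*Case 2: $J\le J_0$.* Summing over both orientations of each edge, the expected count is at most $2|S|\cdot2tJ_0=4|S|^{2/3}(tW)^{1/3}$.

*Case 3: $\varphi(b)>t/2$ and $J>J_0$.* Let $B=P\cap\{\varphi>t/2\}$, which contains $a$. Let $\mathrm{Cap}(B)$ be the effective conductance between $B$ and $v$, that is, the energy of $h_B$. The function $h_B-h_{B+b}$ vanishes on $B\cup\{v\}$, so it is orthogonal to $h_B$ in the energy inner product. Therefore $\mathrm{Cap}(B+b)-\mathrm{Cap}(B)$ equals its energy. The edge $g$ alone contributes
$$w_gh_B(b)^2\ge w_gh_P(b)^2\ge J_0^2/W.$$

The capacity never decreases along $\gamma$. It is always at most the energy of $\min(1,2\varphi/t)$. That energy is at most $2/t$, because the energy of $\min(\varphi,t/2)$ is at most its inner product with $\varphi$, which is $t/2$. So Case 3 occurs at most $2W/(tJ_0^2)=2|S|^{2/3}(tW)^{1/3}$ times.

Summing over $l$ gives the constant $8\sum_{l\ge1}2^{-l/3}<31$. ∎

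From now on, $\hat R\in[R/2,2R]$ is an estimate of $R$. Put $\tau_j=2^j\hat R$ and $\gamma_j(T)=|\gamma(T)\cap E_j|$. For $g\in E_j$ we have $\tau_j/2\le w_gR\le4\tau_j$. Theorem 3.2 and (1) give
$$E_\mu\gamma_j=O(m^{2/3}\tau_j^{1/3}),\qquad E_\nu\partial_j=O\big((m/\tau_j)^{2/3}\big).\tag{2}$$

## 4 UPDATING A SPANNING TREE

### 4.1 The cut-and-join process

Give each move a rate $\lambda>0$. The *cut-and-join process* runs in continuous time on $\mathcal T\cup\mathcal F$. It jumps from $F$ to $T$ at rate $\lambda$, and from $T$ to $F$ at rate $\lambda/(w_g\hat R)$. By (1), it is reversible with respect to
$$\rho=(1-p)\mu+p\nu,\qquad p=\frac{R}{R+\hat R}\in[1/3,2/3].$$
Let $\chi$ be the indicator of $\mathcal F$, and let $\bar\chi$ be its average over the time interval $[0,\ell]$.

**Definition 4.1.** For $A\ge1$, the rates are *$A$-balanced* if each move can be charged to its tree or to its forest so that:

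- for every tree, the moves charged to it satisfy $\sum\eta_g/\lambda\le A$;
- for every forest, the moves charged to it satisfy $\sum w_gR\,\eta_g/\lambda\le A$.

**Theorem 4.2.** Start the process from $\rho$ with $A$-balanced rates, and let $0<\theta\le1/2$. Then
$$\Pr(|\bar\chi-p|>\theta)\le\frac{2A}{\theta^2\ell}.$$
If also $|i_g|\le4\lambda$ for every move, this probability is at most $2\exp(-\theta^2\ell/(8A))$.

*Proof.* For a function $h$ and a move, write $\nabla h=h(F)-h(T)$, and let $h_*$ be the value of $h$ at the charged state. The Dirichlet form is $\mathcal D(h)=p\sum\nu(F)\lambda(\nabla h)^2$. By (1) and balance,
$$\sum_{\text{moves}}\nu(F)\frac{i_g^2}{\lambda}h_*^2\le A\,(E_\mu h^2+E_\nu h^2).\tag{3}$$
Also, $\langle\chi-p,h\rangle_\rho=p(1-p)(E_\nu h-E_\mu h)$.

Apply Lemma 3.1, Cauchy–Schwarz, and (3) for the constant function 1. This gives
$$\langle\chi-p,h\rangle_\rho^2\le2p(1-p)^2A\,\mathcal D(h)\le A\,\mathcal D(h).$$
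Expand $\chi-p$ in an orthonormal eigenbasis of the generator, with coefficients $c_r$ and eigenvalues $-\omega_r$. The inequality shows that $c_r=0$ whenever $\omega_r=0$, and that $\sum c_r^2/\omega_r\le A$. Hence $\mathrm{Var}(\bar\chi)\le\sum 2c_r^2/(\omega_r\ell)\le2A/\ell$. Chebyshev's inequality proves the first bound.

For the second bound, let $\|h\|_\rho=1$, so that $E_\mu h^2+E_\nu h^2\le3$. Apply Lemma 3.1 to $h^2$, using $|\nabla(h^2)|\le2|h_*||\nabla h|+(\nabla h)^2$. Cauchy–Schwarz, (3) and $|i_g|\le4\lambda$ give
$$|\langle\chi-p,h^2\rangle_\rho|\le\tfrac14\Big(2\sqrt{3A\cdot3\mathcal D(h)}+12\mathcal D(h)\Big)=\tfrac32\sqrt{A\mathcal D(h)}+3\mathcal D(h).$$
For $|\zeta|\le1/6$, it follows that $\zeta\langle\chi-p,h^2\rangle_\rho-\mathcal D(h)\le2\zeta^2A$. This bounds the largest eigenvalue of the generator plus multiplication by $\zeta(\chi-p)$. The Feynman–Kac formula yields $E\,e^{\zeta\ell(\bar\chi-p)}\le e^{2\zeta^2A\ell}$. Take $\zeta=\pm\theta/(4A)$ and apply Markov's inequality. ∎

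### 4.2 Algorithm for changing one weight

Let $\omega_x$ equal 1 on $\mathcal T$ and $x\hat R$ on $\mathcal F$. Put $Z_x(z)=1-z+zx\hat R$. Then $\mu_x$ has density $\omega_x/Z_x(p)\le3$ with respect to $\rho$.

> **Algorithm 1: Transfer**
>
> **Input:** a state $X$, old and new weights $x,x'$, horizon $\ell$, tolerance $\theta$
>
> 1. Choose $t_0$ uniformly in $[0,\ell]$ and set $X_{t_0}=X$.
> 2. From $X$, run the process forward to time $\ell$ and, independently, backward to time 0.
> 3. With probability $\min\Big\{1,\ (1-8\theta)\dfrac{Z_{x'}(\bar\chi)\,Z_x(1/2)}{Z_x(\bar\chi)\,Z_{x'}(1/2)}\Big\}$, return $X_t$, where $t$ has density proportional to $\omega_{x'}(X_t)$.
> 4. Otherwise, return a fresh sample of $\mu_{x'}$ by Fact 2.2.

**Theorem 4.3.** Let $X\sim\mu_x$, $\theta\le1/20$ and $|\hat R-R|\le\theta R$. Let $p_0$ be the probability that $|\bar\chi-p|>\theta$ for the stationary process. Then the output is within TV distance $6p_0$ of $\mu_{x'}$, up to a negligible term. Line 4 is reached with probability at most $16\theta+3p_0$.

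*Proof.* By reversibility, the trajectory has density $Z_x(\bar\chi)/Z_x(p)\le3$ with respect to a stationary trajectory. Call it *good* if $|\bar\chi-p|\le\theta$. Then $|\bar\chi-1/2|\le2\theta$, so both $Z_x(\bar\chi)/Z_x(1/2)$ and $Z_{x'}(\bar\chi)/Z_{x'}(1/2)$ lie in $[1-4\theta,1+4\theta]$. The second term of the minimum therefore lies in $[1-16\theta,1]$. This proves the claim about Line 4.

On good trajectories, the factors that involve $\bar\chi$ cancel. The joint density of the trajectory, acceptance and $t$ is
$$a\cdot\frac{\omega_{x'}(X_t)}{\ell\,Z_{x'}(p)},\qquad a=(1-8\theta)\frac{Z_{x'}(p)Z_x(1/2)}{Z_x(p)Z_{x'}(1/2)}\le1.$$
If this formula held on all trajectories, Line 3 would output exactly the measure $a\mu_{x'}$. Bad trajectories have mass at most $3p_0$ under the formula, and at most $3p_0$ in the algorithm. Line 4 fills the remaining mass with $\mu_{x'}$. ∎

## 5 ELECTRICAL ENERGY QUERY

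To choose balanced rates, we need to know roughly where the energy of the current lies.

### 5.1 Existing solutions

We start from the construction of Durfee, Gao, Goranci and Peng [8]. Fix a set $C$ of *terminals*. For each edge, repeat the following $N$ times. Run independent random walks from its two ends until they hit $C$, and join them through the edge into a walk $W$. Let $r_W$ be the sum of $1/w_g$ over the steps of $W$. Connect the ends of $W$ by an edge of weight $c_W=1/(Nr_W)$. Call the resulting graph $H$.

Let $\mathrm{SC}$ be the Schur complement of the Laplacian onto $C$. Thus $y^\top\mathrm{SC}\,y$ is the energy of the harmonic extension of $y$.

**Fact 5.1 [8].** The Laplacian $L_H$ has expectation $\mathrm{SC}$. For a sufficiently large $N=\tilde O(\epsilon_0^{-2})$, it is w.h.p. a $(1\pm\epsilon_0)$ spectral approximation of $\mathrm{SC}$.

### 5.2 Our solution

**Theorem 5.2.** Let $\delta,\xi\in(m^{-1/2},1/2)$. Under the updates of Definition 2.1, there is an index with preprocessing time $\tilde O(m\delta^{-4}/\xi)$ and amortized update time $\tilde O(\delta m/\xi+\delta^{-5}/\xi)$. Whenever $G^\circ$ is connected, it w.h.p. returns $\hat R$ with $|\hat R-R|\le\sqrt\xi R$. It also returns an $\tilde O(1)$-time sampler for a distribution $q$ on edges such that
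$$\eta_g\le\Lambda q_g+z_g,\qquad z_g\ge0,\qquad\sum_gz_g\le\xi,\qquad\Lambda=\tilde O(1/\delta).\tag{4}$$

*Proof.* **Construction.** Rebuild every $\lceil\delta m\rceil$ updates. At a rebuild, select each edge with probability $\delta$. Let $C$ consist of the ends of the selected edges and one arbitrary node. Build two independent copies $H,H'$ with $N=\tilde O(1/\xi)$. A walk stops at any end of a selected edge, so w.h.p. every walk uses $\tilde O(1/\delta)$ distinct edges. W.h.p. it also has $(mU)^{O(1)}$ steps.

We do not generate these steps one at a time. Between two first traversals of edges, a walk stays inside a known subgraph of size $\tilde O(1/\delta)$. Repeated squaring of that small transition matrix lets us sample the duration of the stay and its last node. We then sample the traversal counts from the top down. Given the number of subwalks of length $2^l$ between each pair of nodes, multinomial draws distribute their midpoints. This costs $\tilde O(\delta^{-3})$ per stay and $\tilde O(\delta^{-4})$ per walk. We store the first traversals, with the partial sum of $1/w_g$ at each.

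At an update of $uv$, add $u$ and $v$ to $C$, and truncate each half of each walk at its first terminal. The edge $uv$ is now used only by its own one-step walks, which we remove and later replace. No edge at a nonterminal has changed since the rebuild. So the stored walks have the correct law for the current graph and terminal set. The total truncation cost is dominated by the construction cost, and $|C|=O(\delta m)$ w.h.p. We apply Fact 2.4 to each dyadic weight class of $H$ and $H'$, ignoring loops.

**Approximate potentials.** Within a piece, the effective resistance of an edge $ab$ is $\tilde O(1/\deg a+1/\deg b)$. Sampling $\tilde O(1/\xi)$ edges at each node of each piece therefore gives a spectral sparsifier of $H$ [24]. With Fact 5.1 and a Laplacian solver [25], we obtain in $\tilde O(\delta m/\xi)$ time a vector $y$ on $C$ with the following property. If $\psi$ is its harmonic extension, then $\psi-\varphi$ has energy at most $\xi R/10$. This uses the fact that $\varphi$ is harmonic outside $C$.

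Set $\hat R=y(u)-y(v)$. By Cauchy–Schwarz, $|\hat R-R|\le\sqrt\xi R$. Also, $\mathcal E:=y^\top\mathrm{SC}\,y\le2R$. Given $C$, the vector $y$ is independent of $H'$.

**Dominating the current.** Let $\Delta_W$ be the value of $y$ at the start of $W$ minus its value at the end. Summing over the walks of $H'$, define
$$I_g=\sum_{W\ni g}c_W|\Delta_W|.$$
We claim that $w_g|\psi(a)-\psi(b)|\le E\,I_g$ for every edge $g=ab$.

Consider an oriented walk $W$ between terminals with no terminal in its interior. Let $\mathrm{wt}(W)$ be the product of its edge weights divided by the product of its interior degrees. Orient each generated walk at random. A trial started at an edge $g$ produces $W$, with a specified occurrence of $g$ as its starting edge, with probability $\mathrm{wt}(W)/(2w_g)$. Summing over positions and trials, the expected total of $c_W$ on the walk $W$ is $\mathrm{wt}(W)/2$.

Let $n_{ab}(W)$ count the steps from $a$ to $b$. The same description gives $\sum_W\mathrm{wt}(W)n_{ab}(W)=w_g$. Since $\psi$ is the expected value of $y$ at the first terminal hit, it also gives
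$$w_g(\psi(a)-\psi(b))=\tfrac12\sum_W\mathrm{wt}(W)\big(n_{ab}(W)-n_{ba}(W)\big)\Delta_W.$$
If $a$ is a terminal, then $|n_{ab}-n_{ba}|\le1$. Otherwise, reverse the part of $W$ between its first and last visits to $a$. This involution preserves the weight, the ends and the edge set, and it negates that part's contribution to $n_{ab}-n_{ba}$. The rest of $W$ contributes $-1$, $0$ or $1$. This proves the claim.

Next, the vector $(I_g/\sqrt{w_g})_g$ is a sum of independent vectors, one for each walk. The vector of $W$ has squared norm at most $c_W\Delta_W^2/N$. These squared norms have total expectation at most $\mathcal E/N$. Each is at most $\mathcal E/N^2$, because $\Delta_W^2\le r_W\mathcal E$. The vector Bernstein inequality [27] gives, w.h.p.,
$$\sum_g(I_g-E\,I_g)^2/w_g\le\xi R/10.$$

The sum $\sum_{W\ni g}c_W$ has mean at most $w_g$ and terms at most $w_g/N$. So it is at most $2w_g$ w.h.p., and Cauchy–Schwarz gives $I_g^2/w_g\le2\sum_{W\ni g}c_W\Delta_W^2$. Finally,
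$$|i_g|\le|i_g-w_g(\psi(a)-\psi(b))|+|I_g-E\,I_g|+I_g.$$
Squaring and dividing by $w_gR$ yields
$$\eta_g\le z_g+\frac6R\sum_{W\ni g}c_W\Delta_W^2,\qquad\sum_gz_g\le\xi.\tag{5}$$

**The sampler.** Following [6], consider a piece of $H'$ with weights in $[2^l,2^{l+1})$. Let $\bar y$ be the degree-weighted mean of $y$ on the piece. For a walk $W$ in it with ends $a,b$, put
$$B_W=2^{l+2}\big((y(a)-\bar y)^2+(y(b)-\bar y)^2\big)\ge c_W\Delta_W^2.$$
Cheeger's inequality and Fact 5.1 give $\sum_WB_W=\tilde O(R)$.

To sample $W$ proportionally to $B_W$, choose a piece and a node $a$ proportionally to $2^l\deg(a)(y(a)-\bar y)^2$, and then a uniform edge of that piece at $a$. The required table takes $\tilde O(\delta m)$ time to build. Output a uniform choice among the $\tilde O(1/\delta)$ distinct edges of $W$. For this distribution $q$, (5) implies (4). ∎

## 6 DYNAMIC TREE SAMPLING

### 6.1 Choosing the rates

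**Challenges and high-level ideas.** The rates $\lambda\equiv1$ are balanced. However, simulating them by testing random edges for membership in $\partial F$ costs $m$ per unit time. We instead test most edges rarely, and draw additional edges from $q$.

Balance must hold in every state, including those with unusually long paths or large cuts. So the rate of the additional draws depends on the state. We make it the minimum of a path size and a scaled cut size. Then each endpoint of a move knows an upper bound on its rate.

Fix a constant $0<c\le1/750$ and set
$$\epsilon=m^{-c},\quad\xi=\epsilon^{26},\quad\delta=\epsilon^{27},\quad\Lambda=\epsilon^{-28},\quad\sigma=\xi/\Lambda=\epsilon^{54},\quad k=\lceil\sigma^{-3}\rceil.$$
We may assume that $1/\epsilon$ exceeds a sufficiently large fixed power of $\log(mU)$. Otherwise, redrawing after every update already takes $\tilde O(m^{1-c})$ time. In particular, (4) holds with this $\Lambda$.

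The rates have two further parameters: a floor $f\in[\xi,1]$ and an edge set $Y$. For a move $(T,F,g)$ with $g\in E_j$, let $\kappa=\min\{\gamma_j(T),\,\tau_jD_j(F)\}$ and define
$$\lambda=\begin{cases}\tau_j&\text{if }\tau_j\le f\quad\text{(light)},\\ f+\mathbf 1[g\in Y]+\Lambda\kappa q_g&\text{if }f<\tau_j\le\sigma^3m\quad\text{(middle)},\\ 1&\text{if }\tau_j>\sigma^3m\quad\text{(heavy)}.\end{cases}$$
The next two lemmas assume that the answers of Theorem 5.2 and Fact 2.3 are correct.

**Lemma 6.1.** These rates are $O(\log 2U)$-balanced. If $Y$ contains every middle edge with $|i_g|>f$, then $|i_g|\le4\lambda$ for every move.

*Proof.* Charge light moves to their forests. Each contributes at most $4\eta_g$, for a total of at most 4. Charge heavy moves to their trees, for a total of at most 1.

If a middle move has $z_g\ge\Lambda q_g$, then $\eta_g/\lambda\le2z_g/f$. Charge it to its tree. The total is at most $2\xi/f\le2$.

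Every other middle move has $\eta_g/\lambda\le2/\kappa$. If $\kappa=\gamma_j(T)$, charge it to its tree, for a total of at most 2 per class. Otherwise charge it to its forest. It then contributes at most $8/D_j(F)$, for a total of at most 8 per class.

For the last claim, light edges have $|i_g|\le w_gR\le4\tau_j$, and all edges have $|i_g|\le1$. ∎

**Lemma 6.2.** Started from $\rho$, the process can be simulated for time $\ell\ge1$ with expected work $\tilde O(\ell(fm+|Y|))$.

*Proof.* For each term of each rate, we generate proposals at a larger rate and keep each with the appropriate probability.

*At a forest $F$.* We propose an edge and test whether it lies in $\partial F$. If so, $\kappa$ is available from path counts. Apart from the jump itself, a proposal costs $\tilde O(1)$.

- The terms $\tau_j$, $f$ and $\mathbf 1[g\in Y]$ use uniform draws from $E_j$ or $Y$. Their total rate is at most $fm+|Y|$.
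- For each middle class, we draw from $q$ at rate $\Lambda\tau_jD_j(F)$. By (2), the mean rate is $O(\Lambda\sigma m)=O(\xi m)$.
- For each heavy class with $D_j(F)\le k$, we use the list of cut edges, and every draw is a jump. If $D_j(F)>k$, we draw uniformly from $E_j$ at rate $|E_j|$. By (2), $E_\nu\partial_j=O(\sigma^{-2})$. So this case has probability $O(\sigma)$ and mean rate $O(\sigma m)$.

*At a tree $T$.* Propose each light path edge at rate 1, and each other path edge of $E_j$ at rate $2/\tau_j$. For each middle class, also draw from $q$ at rate $\Lambda\gamma_j(T)/\tau_j$, discarding edges outside $\gamma(T)\cap E_j$. These proposals dominate the required rates $\lambda/(w_g\hat R)$. By (2), their mean total rate is $\tilde O(\Lambda(m/\xi)^{2/3})$.

Each proposal at a tree costs $\tilde O(k)$, since we tentatively cut the edge and query the resulting forest. Joins also cost $\tilde O(k)$, and they alternate with cuts. The cost of these operations per unit time is
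$$\tilde O\big(k\Lambda(m/\xi)^{2/3}\big)=\tilde O(\epsilon^{-208}m^{2/3})=\tilde O(\xi m),$$
because $234c\le1/3$. ∎

By logging the jumps, we can restore any state of the trajectory within the same bound.

### 6.2 The proposed algorithm

The exponential bound in Theorem 4.2 requires the set $Y$. Theorem 5.2 does not supply it, because an edge can carry a large current and only a tiny share of the energy.

We therefore keep $M=\tilde O(\epsilon^{-3})$ *helper* trees, which rely only on the Chebyshev bound. The current is the expected signed indicator of $\gamma$ [18], so $\mu(g\in\gamma)\ge|i_g|$. The helpers' paths thus reveal the edges of large current.

| Tree | $f$ | $\theta$ | $\ell$ | $Y$ |
|---|---|---|---|---|
| helper | $\xi$ | $\epsilon^4$ | $\epsilon^{-17}$ | $\emptyset$ |
| main | $\epsilon^3$ | $\epsilon$ | $\tilde O(\epsilon^{-2})$ | $Y^*$ |

> **Algorithm 2: Update** (the weight of $e$ changes from $x$ to $x'$)
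>
> 1. Test whether $G^\circ$ is connected [12]. If not, record the new weight and go to Line 5.
> 2. Obtain $\hat R$ and $q$ from Theorem 5.2. Set $Y^*=\emptyset$.
> 3. For each helper, run Transfer from $x$ to $0$. If its $u$–$v$ path has at most $\epsilon^7m$ non-heavy edges, add them to $Y^*$. Then run Transfer from $0$ to $x'$.
> 4. Run Transfer from $x$ to $x'$ on the main tree.
> 5. Every $\lceil\epsilon^{-4}\rceil$ updates, redraw all trees by Fact 2.2.

If a helper's simulation uses more than $m$ operations, we stop it and return a fresh sample. We clip $\hat R$ to $[1/(mU),m]$ and $D_j$ to $[0,2m]$. Then all rates are at most $(mU)^{O(1)}$, even when an estimate fails.

**Analysis of the algorithm.**

**Theorem 6.3.** For all constants $K$ and $0<c\le1/750$, the problem of Definition 2.1 can be solved with error $m^{-K}$, expected preprocessing time $\tilde O(m^{1+134c})$, and expected amortized update time $\tilde O(m^{1-c})$.

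*Proof.* Consider the updates between two consecutive redraws. Call the coins of the index, together with the edge labels of Fact 2.3, the *background*. It does not depend on the trees. W.h.p., at each of these updates, the index is correct. By Markov's inequality, w.h.p. the forests on which Fact 2.3 errs also have negligible $\nu$-mass at each update. Fix such a background.

First compare the simulation with an ideal one, which uses the true cut on every forest where Fact 2.3 errs. Lemmas 6.1 and 6.2 apply to the ideal process, and $\rho$ is stationary for it. A forest $F$ is queried only at the start, or when some $T=F+g$ proposes $g$. From the initial law $\mu_x\le3\rho$, the expected number of queries to $F$ is therefore at most $(mU)^{O(1)}\nu(F)$, by (1). Hence the two simulations agree w.h.p.

Given the background, each helper evolves by Markov kernels with its own fresh coins. The same holds for the main tree once we also condition on the helpers. Markov kernels do not increase TV distance. So it suffices to bound the error of each call from an exact input, and to add these errors.

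*Helpers.* By Theorem 4.2 and Lemma 6.1, $p_0\le2A\epsilon^9\le\epsilon^8$. By Lemma 6.2, the expected simulation work is $\tilde O(\epsilon^9m)$. So the simulation is stopped with probability $O(\epsilon^8)$. Theorem 4.3 gives error $O(\epsilon^8)$ per call, and hence $O(\epsilon^4)$ at every time.

A helper call never costs more than $\tilde O(m)$. It draws a fresh sample with probability $O(\epsilon^4)$, and its input has error $O(\epsilon^4)$. Its expected cost is therefore $\tilde O(\epsilon^4m)$. All helpers together cost $\tilde O(\epsilon m)$ per update.

*The set $Y^*$.* By Theorem 3.2, a path drawn from $\mu$ has $O(\sigma m)$ non-heavy edges in expectation. It exceeds the limit in Line 3 with probability $O(\epsilon^4)$. Each helper thus adds a given non-heavy edge with $|i_g|>\epsilon^3$ with probability at least $\epsilon^3-O(\epsilon^4)\ge\epsilon^3/2$. The helpers are independent given the background. So w.h.p. $Y^*$ contains all such edges. Also, $|Y^*|\le M\epsilon^7m\le\epsilon^3m$.

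*Main tree.* Lemma 6.1 now permits the exponential bound of Theorem 4.2. For a sufficiently large $\ell=\tilde O(\epsilon^{-2})$, the probability $p_0$ is negligible. By Theorem 4.3, the error of each call is negligible, and so is the sum of the errors between redraws.

The simulation costs $\tilde O(\epsilon^{-2}\epsilon^3m)$ in expectation. A fresh sample costs $\tilde O(m)$, including rebuilding the structure of Fact 2.3, and is needed with probability $O(\epsilon)$. On the negligible failure events, the expected work is still $(mU)^{O(1)}$. These events do not affect the bound $\tilde O(\epsilon m)$.

*Remaining costs.* The redraws cost $\tilde O(M\epsilon^4m)=\tilde O(\epsilon m)$ per update. The index costs $\tilde O(\epsilon m+\epsilon^{-161})=\tilde O(\epsilon m)$ per update and $\tilde O(\epsilon^{-134}m)$ initially. ∎

### 6.3 Indexing spanning forests

Let $\beta=\alpha/(1-\alpha)$. The PPR forest of [17] is a rooted spanning forest with probability proportional to the product of its edge weights and of $\beta d_a$ over its roots $a$. An isolated node is always a root.

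**Corollary 6.4.** Fix $0<\alpha\le1/2$ and a constant $K$. Consider an undirected graph, not necessarily connected, with $n$ nodes, at most $m$ edges and weights in $[1,U]$, under updates fixed in advance. Its PPR forest can be maintained with error $(m+n)^{-K}$ in expected amortized time
$$(m+n)^{1-1/750}\,\mathrm{polylog}\big((m+n)U/\alpha\big),$$
after the preprocessing of Theorem 6.3. The root of any node can be returned in polylogarithmic time.

*Proof.* Add a sink, and join it to every node $a$ by an edge of weight $\beta d_a$, or of weight 1 if $a$ is isolated. This graph is always connected. Its spanning trees correspond to rooted forests, with the required probabilities. One update changes at most three of its weights. The ratio between its weights is polynomial in $nU/\alpha$. Rescale the weights and apply Theorem 6.3. The root of $s$ is the last node before the sink on the tree path from $s$, which a link-cut tree returns. ∎

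By [17, Theorem 3.6], after every update the maintained forest satisfies $\Pr(s\text{ is rooted in }t)=\pi(s,t)\pm(m+n)^{-K}$.

## 7 RELATED WORK

**Dynamic PageRank and electrical flows.** Stored walks can be repaired under updates [4], and a list of forests can be maintained to estimate $(I+L)^{-1}$ [26]. For static unweighted graphs, Li et al. [16] recently removed the dependence on $\alpha$ from local PPR computation, assuming idealized linear solves. Approximate effective resistances can be maintained in sublinear time [7, 8], and much faster on expanders [20] or under insertions only [29]. These results approximate the edge marginals of a random tree, but they do not produce a tree. Section 5 combines the walks of [8] with the expander sampling of [6].

**Spanning tree sampling and loop-erased walks.** Static samplers include [2, 3, 22, 28]. The cut-and-join process is a basis-exchange walk [2, 9] restricted to exchanges that involve the updated edge. Dynamic sampling has been studied for graphical models with local interactions [10]. Lawler [15] bounded the growth exponent of loop-erased walks by $4/3$ on $\mathbb Z^2$ and by $5/3$ on $\mathbb Z^3$. Theorem 3.2 recovers the first exponent on square grids, and we are not aware of an earlier version for general graphs.

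The passage from Dirichlet form inequalities to time averages is due to Kipnis and Varadhan [14] for the variance, and follows [11] for exponential tails. Placing the current state at a random position of a trajectory, and then selecting a state by weight, is Neal's window technique [19].

## 8 CONCLUSION

We showed that a random spanning tree of a connected undirected graph can be kept up to date, with inverse-polynomial error, in time polynomially smaller than the number of edges. The result assumes updates fixed in advance, and its dependence on the weight range is polylogarithmic. It gives a dynamic PPR forest index with polylogarithmic dependence on $1/\alpha$. Subpolynomial update time, update time $o(n)$ on dense graphs, and directed graphs are not settled here.
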